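# Parsimony Haplotyping with Two Ambiguous Entries per Site

Claude

*Autonomous unpublished manuscript*

**Abstract.** A genotype records an unordered pair of binary haplotypes, and it hides which of them carries the 1 at each site where they differ. Parsimony haplotyping asks for the fewest haplotypes that explain a set of genotypes. Its complexity is known under every bound on the number of ambiguous entries per genotype and per site, except the bound of two per site, which has been open since Sharan, Halldórsson and Istrail (2006). We settle this case. Its haplotype pairs resemble the antipodal cells that Li, Han, Jiang and Gao (2026) introduced for learning from unoriented pairs.
(1) The problem is solvable in polynomial time, also with prescribed lists and weights.
(2) So is minimum perfect phylogeny haplotyping. This completes the classification of both problems.
(3) The first problem contains maximum matching in general graphs.
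(4) It is fixed-parameter tractable in the number of sites that violate the bound.

**Keywords:** parsimony haplotyping, perfect phylogeny, antipodal cells, weighted matching, complexity dichotomy

## 1 Introduction

In parsimony haplotyping, PH, the input is a set of genotypes, and the task is to explain each of them by two members of a smallest set of haplotypes (Gusfield, 2003). In minimum perfect phylogeny haplotyping, MPPH, the haplotypes must also fit a tree on which each site mutates at most once. Both problems are NP-hard (Lancia et al., 2004; Bafna et al., 2004).

Sharan et al. (2006) began a classification by sparsity. An instance is *$(k,\ell)$-bounded* if it has at most $k$ ambiguous entries per genotype and at most $\ell$ per site. A star means that there is no bound. Both problems are polynomial in the cases $(2,*)$ and $(*,1)$, and both are APX-hard in the case $(3,3)$; see van Iersel et al. (2008), who list the case $(*,2)$ as open. The strongest later result known to us is due to Keijsper and Oosterwijk (2015). They solve PH$(*,2)$ when the compatibility graph is pasted together from cliques, trees and cycles along a *bounded* number of edges.

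This paper solves every $(*,2)$-bounded instance of both problems.

**The model.** A haplotype is a word over $\{0,1\}$, and a genotype is a word over $\{0,1,2\}$. The entry 2 is *ambiguous*. Two haplotypes resolve a genotype if they differ at its ambiguous sites and copy it elsewhere. So a genotype is a subcube, and we must choose two opposite corners of every subcube while using few corners in total.

**Two examples.** A genotype saves haplotypes by borrowing them from its neighbours.

- *Two neighbours.* In $\{22,20,02\}$, the last two genotypes force $00$, $10$ and $01$. The first takes the opposite corners $10$ and $01$, so it borrows from both sides.
- *Three neighbours.* In $\{222,200,020,002\}$, the first genotype can borrow $100$, $010$ or $001$. No two of these are opposite, so it must choose one side.

The second example is typical. A genotype with three or more sides can use only one of them, and such choices form a matching problem.

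### 1.1 Main results

**(1) Parsimony.** PH$(*,2)$ is solvable in polynomial time (Theorem 6.3). So is the version in which each genotype has a list of allowed resolutions and each haplotype has a weight (Theorem 5.4).

**(2) Perfect phylogeny.** MPPH$(*,2)$ is solvable in polynomial time (Theorem 6.4). Hence both problems are polynomial for $\min(k,\ell)\le2$ and APX-hard otherwise (Corollary 6.5).

**(3) Matching is part of the problem.** Our algorithm for PH calls a matching algorithm. Conversely, the optimum of a simple $(*,2)$-bounded instance gives the matching number of an arbitrary graph (Proposition 7.1).

**(4) Exceptional sites.** If only $t$ sites have more than two ambiguous entries, then PH is solvable in time $2^{O(2^t)}$ times a polynomial (Proposition 7.2).

### 1.2 The idea: antipodal ports

Li et al. (2026) study a learner that sees pairs of differently labelled points without their orientation. They map each point to its vector of labels under a finite family of hypotheses. All the hypotheses separate a pair exactly when its two vectors are complementary. Their analysis then asks which occupied cells of this map have an occupied antipode.

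Our setting looks similar if we take the ambiguous sites of one genotype as the family. Its resolutions are then the antipodal pairs of cells, and we regard a cell as occupied when another genotype can supply it. The bound of two per site now has three uses.

- *Hubs.* Around a haplotype common to many genotypes, the cells supplied from different sides have disjoint supports. With three sides, no two such cells are antipodal (Lemma 4.5(b)).
- *Phylogenies.* With three sides, every solution violates the perfect phylogeny condition (Lemma 4.5(c)).
- *Lists.* Two given neighbours can supply the two ends of a resolution in at most one way (Lemma 4.1). So polynomially many resolutions suffice.

**Organization.** Sections 2 and 3 contain related work and definitions. Section 4 analyses hubs. Section 5 solves the list problem, and Section 6 derives the results for PH and MPPH. Section 7 proves results (3) and (4). The appendix has the two longer proofs.

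## 2 Related Work

**Bounded instances.** Cilibrasi et al. (2005) and Lancia and Rizzi (2006) solve PH$(2,*)$. Sharan et al. (2006) solve PH$(*,2)$ when all genotypes are pairwise compatible. They also use dynamic programming on compatibility graphs of bounded treewidth, for instances with polynomially many relevant haplotypes. Van Iersel et al. (2008) treat the cases $(3,3)$ and $(*,1)$ and extend the classification to MPPH. Fellows et al. (2011) study the variant in which the haplotypes must come from a given pool, which is a special case of our list problem.

**Structure of the compatibility graph.** Keijsper and Oosterwijk (2015) show that $(*,2)$-bounded compatibility graphs are built from cliques and cycles by pasting along edges. Our Lemmas 4.3 and 5.1 are a version of their theorem, in the manner of Tutte's (1966) decomposition. We prove them only to obtain the form we need. The new steps are the analysis of a clique with arbitrarily many attachments, its reduction to matching, and short lists that work on all instances.

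**Other tools.** The description of perfect phylogeny solutions by equal and unequal phases is standard (Bafna et al., 2003; Eskin et al., 2003). Replacing local degree conditions by matching gadgets is also classical; see Cornuéjols (1988). Li et al. (2026) work on learning in the limit and do not consider haplotyping.

## 3 Preliminaries

**Setting.** An instance $\mathcal G$ is a set of $n$ distinct genotypes $g\in\{0,1,2\}^m$. Put
$$F_g=\{a:g(a)=2\},\qquad C_g=\{h\in\{0,1\}^m: h(a)=g(a)\text{ for all }a\notin F_g\}.$$
We call $C_g$ the *cube* of $g$. Two genotypes *share* the sites in $F_g\cap F_{g'}$. Except in Proposition 7.2, every site lies in at most two sets $F_g$.

The *compatibility graph* $G$ joins two genotypes when their cubes intersect, that is, when no site has the entry 0 in one and 1 in the other. For $K\subseteq\mathcal G$, let $N(K)$ be the set of neighbours of $K$ outside $K$.

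**Definition 3.1 (Solutions).** For $h\in C_g$, the *antipode* $\alpha_g(h)$ arises from $h$ by flipping all sites of $F_g$. A *resolution* of $g$ is a set $\{h,\alpha_g(h)\}$. A *solution* $\xi$ assigns a resolution $\xi_g$ to every $g$. For a full or partial solution, write $H(\xi)=\bigcup_g\xi_g$. A solution is *phylogenetic* if no two sites show all four patterns $00,01,10,11$ in $H(\xi)$.

The last condition is the usual four-gamete criterion for an unrooted perfect phylogeny. A resolution determines its genotype, so distinct genotypes have distinct resolutions.

**Definition 3.2 (Problems).**

- PH minimizes $|H(\xi)|$ over all solutions.
- MPPH minimizes $|H(\xi)|$ over phylogenetic solutions, or reports that there is none.
- The *list problem* also receives a nonempty list $L(g)$ of resolutions for every $g$, and a nonnegative integer weight $w(h)$ for every listed haplotype. It minimizes the total weight $w(H(\xi))$ subject to $\xi_g\in L(g)$.

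We rely on two known theorems. The first is needed only for Corollary 6.5.

**Theorem 3.3** (Cilibrasi et al., 2005; Lancia and Rizzi, 2006; van Iersel et al., 2008). *PH$(2,*)$ and MPPH$(2,*)$ are solvable in polynomial time. PH$(3,3)$ and MPPH$(3,3)$ are APX-hard.*

**Theorem 3.4** (Edmonds, 1965). *In a graph with integer edge weights of either sign, a matching of minimum weight can be found in polynomial time.*

## 4 Hubs and Antipodal Ports

Every argument in this section uses the fact that no site is ambiguous in three genotypes.

### 4.1 Three genotypes

**Lemma 4.1 (Uniqueness).** *Let $g,g',g''$ be distinct.*

*(a) At most one haplotype lies in $C_g\cap C_{g'}\cap C_{g''}$.*

*(b) At most one haplotype $h\in C_g\cap C_{g'}$ has $\alpha_g(h)\in C_{g''}$.*

*Proof.* Membership in $C_g\cap C_{g'}$ determines $h(a)$ unless $g$ and $g'$ share $a$. In that case $g''(a)\ne2$. Then $h(a)=g''(a)$ in (a), and $h(a)=1-g''(a)$ in (b). ∎

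**Lemma 4.2 (Crossing).** *Let $Y\subseteq\mathcal G$ be connected in $G$. If the cubes of $Y$ together contain two haplotypes that differ at $a$, then some member of $Y$ is ambiguous at $a$.*

*Proof.* Otherwise adjacent members of $Y$ have the same entry at $a$, and hence all members do. ∎

For a haplotype $o$, the *hub* at $o$ is the clique $X(o)=\{g:o\in C_g\}$.

**Lemma 4.3 (Separation).**

*(a) Two genotypes joined by three internally disjoint paths are compatible.*

*(b) Every component of $G-X(o)$ has at most two neighbours.*

*Proof.* (a) Suppose their entries at $a$ are 0 and 1. By Lemma 4.2, each path has an inner vertex that is ambiguous at $a$. This gives three such genotypes.

(b) Suppose a component $K$ has three neighbours. Attach them as leaves to a spanning tree of $K$. This tree has a vertex $k\in K$ with paths to the three leaves that meet only in $k$. Since $o\notin C_k$, some site has $k(a)=1-o(a)$. By Lemma 4.2, each of the three paths contains a genotype other than $k$ that is ambiguous at $a$, a contradiction. ∎

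### 4.2 Ports

Fix $o$ and put $X=X(o)$. Write $\operatorname{supp}(h)=\{a:h(a)\ne o(a)\}$. For $g\in X$, the cube $C_g$ consists of the haplotypes with support inside $F_g$. The supports of $h$ and $\alpha_g(h)$ partition $F_g$.

**Definition 4.4 (Branches and ports).** Let $g,g'\in X$ be distinct. The *branch* $B_g(g')$ consists of $g'$ and all components of $G-X$ whose neighbourhood is exactly $\{g,g'\}$. The *port* of $g$ towards $g'$ is
$$P_g(g')=\Big(C_g\cap\bigcup_{k\in B_g(g')}C_k\Big)\setminus\{o\}.$$

For fixed $g$, the branches are connected, pairwise disjoint, and avoid $g$.

**Lemma 4.5 (Antipodal ports).** *Let $g\in X$.*

*(a) If $h\in P_g(g')$ and $a\in\operatorname{supp}(h)$, then $g$ and some member of $B_g(g')$ are ambiguous at $a$. So haplotypes in different ports of $g$ have disjoint supports.*

*(b) If $g$ has at least three nonempty ports, then every resolution of $g$ meets at most one port.*

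*(c) If $\mathcal G$ has a phylogenetic solution, then $g$ has at most two nonempty ports.*

*Proof.* (a) The haplotypes $h$ and $o$ differ at $a$. Both lie in $C_g$, and both lie in cubes of the branch, so Lemma 4.2 gives the first claim. A site in supports from two ports would be ambiguous in $g$ and in members of two disjoint branches.

(b) Haplotypes in ports have nonempty supports, so the ports are disjoint by (a). Suppose $h$ and $\alpha_g(h)$ lie in different ports. Their supports cover $F_g$. A haplotype in a third port has a nonempty support inside $F_g$, which contradicts (a).

(c) Suppose the branches $B_1,B_2,B_3$ have nonempty ports. By (a), there are distinct sites $a_1,a_2,a_3$ and genotypes $k_i\in B_i$ such that exactly $g$ and $k_i$ are ambiguous at $a_i$. For $j\ne i$, no member of $B_i$ is ambiguous at $a_j$. Since $o$ lies in a cube of $B_i$, Lemma 4.2 gives $k_i(a_j)=o(a_j)$.

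Write patterns relative to $o$. On the sites $(a_i,a_j)$, every resolution of $k_i$ shows $00$ and $10$, and every resolution of $k_j$ shows $01$. In every resolution of $g$, one haplotype has two of the three sites in its support, and it shows $11$ on them. So no solution is phylogenetic. ∎

## 5 The List Problem

We split the instance along separators of size at most two and run a dynamic program. The only large parts are hubs, and Lemma 4.5 turns each of them into a matching problem.

### 5.1 Pieces

A *piece* is a nonempty connected set $K\subseteq\mathcal G$ with $|N(K)|\le2$. If $|N(K)|=2$, we also require that a path avoiding $K$ joins the two neighbours. The components of $G$ are pieces.

**Lemma 5.1 (Splitting).** *For every piece $K$, one can find in polynomial time a set $X$ with $N(K)\subsetneq X\subseteq K\cup N(K)$ such that*

*(a) every component of $G[K\setminus X]$ is a piece whose neighbours lie in $X$, and*

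*(b) $|X|\le3$, or $X$ is a hub.*

*Proof sketch.* The main case is $|N(K)|=2$. If one vertex of $K$ separates the two neighbours, we add it to them. Otherwise they are branch vertices of a subdivided $K_4$, and Lemma 4.3 puts them in a hub. The full proof is in Appendix A. ∎

### 5.2 Exclusive systems

**Definition 5.2 (Cost systems).** A *cost system* is a loopless multigraph with the following explicit data. All costs lie in $\mathbb Z\cup\{+\infty\}$.

- Each vertex $v$ has a finite nonempty domain $D_v$ and a cost function $u_v$ on it.
- Each edge $e=vv'$ has a cost function $\psi_e$ on $D_v\times D_{v'}$.
- Each end $v$ of $e$ has an *active set* $A_{v,e}\subseteq D_v$. The cost $\psi_e$ does not change when one value of $v$ outside $A_{v,e}$ replaces another such value.

An assignment chooses a value for every vertex and pays all vertex and edge costs. A vertex is *exclusive* if its active sets are pairwise disjoint.

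**Lemma 5.3 (Exclusive systems).** *If every vertex is exclusive or has degree at most two, then an assignment of minimum cost can be found in polynomial time.*

*Proof sketch.* We eliminate the vertices that are not exclusive. Each remaining vertex activates at most one edge. An edge then has four states, and a matching gadget reproduces their four costs. The full proof is in Appendix A. ∎

### 5.3 The algorithm

**Theorem 5.4 (Lists and weights).** *The list problem is solvable in polynomial time on $(*,2)$-bounded instances.*

*Proof.* We derive a recurrence, evaluate it at hubs, and bound the running time. All resolutions below come from the lists.

*The recurrence.* For a piece $K$ and resolutions $\sigma$ of $N(K)$, let
$$f_K(\sigma)=\min_\tau w\big(H(\tau)\setminus H(\sigma)\big),$$
where $\tau$ ranges over the choices of resolutions for $K$. The optimum is the sum of $f_K$ over the components of $G$.

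Take $X$ from Lemma 5.1, and let $K_1,\dots,K_s$ be the components of $G[K\setminus X]$. A haplotype used in $K_i$ can be used only by members of $K_i\cup N(K_i)$. Hence
$$f_K(\sigma)+w(H(\sigma))=\min_\xi\Big[w(H(\xi))+\sum_i f_{K_i}\big(\xi|_{N(K_i)}\big)\Big],\tag{1}$$
where $\xi$ ranges over the extensions of $\sigma$ to $X$. If $|X|\le3$, we try all extensions.

*Hubs.* Let $X=X(o)$. We impose $\sigma$ by shrinking the lists of $N(K)$ to one entry each. We then make two runs. The first charges $w(o)$ whether or not $o$ is used. The second deletes the resolutions that contain $o$, and it is skipped if a list becomes empty. Since $w(o)\ge0$, the better run gives the minimum.

By Lemma 4.1(a), every haplotype other than $o$ lies in at most two cubes of $X$. Also, every $K_i$ has one or two neighbours. So, apart from the charge for $o$, the bracket in (1) equals
$$\sum_{g\in X}u_g(\xi_g)+\sum_{\{g,g'\}\subseteq X}\psi_{gg'}(\xi_g,\xi_{g'}),$$
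where the second sum runs over pairs of distinct genotypes and
$$\begin{aligned}u_g(r)&=w(r\setminus\{o\})+\sum_{N(K_i)=\{g\}}f_{K_i}(r),\\ \psi_{gg'}(r,r')&=-w\big((r\cap r')\setminus\{o\}\big)+\sum_{N(K_i)=\{g,g'\}}f_{K_i}(r,r').\end{aligned}\tag{2}$$

The function $\psi_{gg'}$ depends on $r$ only through $r\cap P_g(g')$. For the first term, this holds because $r'\subseteq C_{g'}$. The term $f_{K_i}$ depends only on the members of $r$ that lie in cubes of $K_i$. Here $K_i$ is a component of $G-X$ inside $B_g(g')$, and its cubes do not contain $o$.

If $P_g(g')$ or $P_{g'}(g)$ is empty, then $\psi_{gg'}$ depends on at most one argument, and we add it to a vertex cost. The remaining pairs are the edges of a cost system on $X$, whose domains are the lists. A resolution of $g$ is active on the edge $gg'$ if it meets $P_g(g')$. A vertex of degree at least three has three nonempty ports, so it is exclusive by Lemma 4.5(b). Thus Lemma 5.3 evaluates (1).

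*Running time.* Each split removes at least one genotype from its piece, so there are at most $n$ pieces. If the lists have length at most $\lambda$, each table $f_K$ has at most $\lambda^2$ entries. Emptiness of a port and membership in it can be tested site by site. So each entry takes polynomial time, and storing the minimizers gives an optimal solution. ∎

In particular, the variant with a prescribed pool of haplotypes is polynomial: list the resolutions that lie inside the pool.

## 6 Parsimony and Perfect Phylogeny

A genotype can have exponentially many resolutions, so Theorem 5.4 does not apply directly. We first describe the phylogenetic solutions and then construct short lists for both problems.

### 6.1 Phases

Represent a solution by one haplotype $x_g\in\xi_g$ for every $g$, and compute over $\mathbb F_2$. Two genotypes are *in phase* if
$$x_g(a)+x_g(b)=x_{g'}(a)+x_{g'}(b)\qquad\text{for all }a,b\in F_g\cap F_{g'}.\tag{3}$$
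This does not depend on the representatives. Two genotypes form a *couple* if they share a site and neither shares a site with a third genotype. A resolution is *admissible* if it occurs in some phylogenetic solution.

**Lemma 6.1 (Phases).**

*(a) The phylogenetic solutions are described by a linear system over $\mathbb F_2$ that is computable in polynomial time. It consists of all equations (3) and of equations that involve at most one genotype.*

*(b) If there is a phylogenetic solution, then genotypes that share a site are compatible.*

*(c) A solution made of admissible resolutions is phylogenetic if and only if every couple is in phase.*

*Proof.* (a) Fix sites $a\ne b$. A genotype that is not ambiguous at both shows the same patterns on $(a,b)$ in all its resolutions. Let $\Gamma_{ab}$ be the set of all these patterns. A genotype that is ambiguous at both shows the two patterns of parity $p_g=x_g(a)+x_g(b)$.

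If there is no genotype of the second kind, the condition is $|\Gamma_{ab}|\le3$, which involves no unknown. Otherwise the condition has two parts. All the $p_g$ must be equal, and $p_g=p$ must hold whenever $\Gamma_{ab}$ contains both patterns of parity $p$.

(b) If $g,g'$ share $a$ and have the entries $0,1$ at $b$, then they show all four patterns on $(a,b)$.

(c) Necessity follows from (a). For sufficiency, admissibility gives the equations that involve at most one genotype. It remains to check (3) when $g,g'$ share distinct sites $a,b$ and are not a couple. By symmetry, let $g$ share a site $c$ with a third genotype $g''$. Then $g'(c)\ne2$ and $g''(a)\ne2$, so $\Gamma_{ac}$ contains
$$(0,g'(c)),\quad(1,g'(c)),\quad(g''(a),0),\quad(g''(a),1).$$
These are three distinct patterns, and two of them have the same parity. So $x_g(a)+x_g(c)$ has one value in all phylogenetic solutions. The same holds for $x_g(b)+x_g(c)$, and hence for $x_g(a)+x_g(b)$. By (a), both sides of (3) take this one value on all admissible resolutions. ∎

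### 6.2 Short lists

Call a solution *feasible* if the problem under consideration allows it. For PH, every solution is feasible, every resolution counts as admissible, and couples are ignored.

**Lemma 6.2 (Short lists).** *For PH, and for MPPH on instances with a feasible solution, one can compute in polynomial time lists of $O(n^2)$ admissible resolutions per genotype that contain an optimal solution.*

*Proof.* We define the lists and then move an optimal solution into them.

*The lists.* Call $h$ *pinned for $g$* if $h\in C_g\cap C_{g'}$ for some $g'\ne g$ and one of the following holds:

- $g$ and $g'$ share no site;
- one of $h$, $\alpha_g(h)$, $\alpha_{g'}(h)$ lies in the cube of a third genotype.

In the first case $C_g\cap C_{g'}=\{h\}$, and in the second Lemma 4.1 applies. So there are $O(n^2)$ pinned haplotypes for $g$, and they can be read off site by site. Let $L_0(g)$ consist of the admissible resolutions of $g$ that contain one of them. We enlarge these lists in three ways.

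1. Fix one feasible solution $\xi^*$, and add $\xi^*_g$ for every $g$.
2. Suppose $g,g'$ share a site and some feasible solution gives them a common haplotype. Fix one such solution, and add its resolutions of $g$ and $g'$.
3. For every couple, in both orders $(g,g')$, and every $r\in L_0(g')$, fix one feasible solution that gives $r$ to $g'$. Add its resolution of $g$.

All tests and choices reduce to Gaussian elimination by Lemma 6.1(a), after adding equations of the form $x_g=h$ or $x_g=x_{g'}$.

*The exchange.* Let $\xi$ be optimal. Join $g$ and $g'$ when $\xi_g\cap\xi_{g'}\ne\varnothing$, and call the components *clusters*. Different clusters use disjoint sets of haplotypes. A cluster is *loose* if it consists of one genotype, or of two genotypes that share a site.

Let $g$ lie in a cluster that is not loose, and take $h\in\xi_g\cap\xi_{g'}$ with $g'\ne g$. If the cluster is $\{g,g'\}$, these two share no site. Otherwise, by connectivity, a third genotype uses one of $h$, $\alpha_g(h)$, $\alpha_{g'}(h)$. So $h$ is pinned for $g$, and $\xi_g\in L_0(g)$. We keep these resolutions.

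A loose pair uses exactly three haplotypes. We give it the resolutions from rule 2, which also use three. A loose single genotype gets its resolution from rule 3 if it forms a couple with a genotype whose resolution we kept. Otherwise it gets its resolution from rule 1. The total number of haplotypes does not grow.

All resolutions are still admissible. A couple that meets a loose pair equals that pair. So the two resolutions of every couple come from a single feasible solution: from $\xi$, from $\xi^*$, or from rule 2 or 3. Thus every couple is in phase, and the new solution is feasible by Lemma 6.1(c). ∎

### 6.3 The classification

**Theorem 6.3 (Parsimony).** *PH$(*,2)$ is solvable in polynomial time.*

*Proof.* Apply Theorem 5.4 with unit weights to the lists of Lemma 6.2. ∎

**Theorem 6.4 (Perfect phylogeny).** *MPPH$(*,2)$ is solvable in polynomial time.*

*Proof.* Test feasibility by Lemma 6.1(a), and compute the lists of Lemma 6.2. A solution from these lists is phylogenetic exactly when all pairs of genotypes are in phase. By Lemma 6.1(b), each nontrivial phase condition concerns an edge of $G$.

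Run the algorithm of Theorem 5.4 with unit weights and one change. In the definition of $f_K$, require all pairs inside $K\cup N(K)$ to be in phase, and let $f_K=+\infty$ if this is impossible. Every edge inside $K\cup N(K)$ lies inside $X$ or inside some $K_i\cup N(K_i)$. So (1) stays valid when $\xi$ is required to be in phase on $X$.

At a hub, set $\psi_{gg'}(r,r')=+\infty$ when $r,r'$ are not in phase. The phase conditions can make $\psi_{gg'}$ depend on $r$ only if $g$ shares a site with some $k\in B_g(g')$. In that case $g$ and $k$ are compatible, so $C_g\cap C_k$ has at least two points and $P_g(g')\ne\varnothing$. Hence a pair with an empty port still contributes only a vertex cost.

By Lemma 4.5(c), every vertex of the resulting system has degree at most two. So Lemma 5.3 applies, with whole domains as active sets. ∎

**Corollary 6.5 (Dichotomy).** *PH$(k,\ell)$ and MPPH$(k,\ell)$ are solvable in polynomial time if $\min(k,\ell)\le2$, and they are APX-hard otherwise.*

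*Proof.* Combine Theorems 3.3, 6.3 and 6.4. ∎

## 7 Matchings and Exceptional Sites

### 7.1 Matching is part of the problem

The proof of Theorem 6.4 meets only paths and cycles at a hub. Without the phylogeny condition, one hub can hold an arbitrary graph.

**Proposition 7.1.** *Let $(V,E)$ be a simple graph with matching number $\nu$ and no isolated vertex. One can construct in polynomial time a $(*,2)$-bounded instance of PH with optimum $2|E|+|V|-\nu$.*

*Proof.* The sites are $V\cup E$, and we identify haplotypes with subsets of the sites. Let $\delta(v)$ be the set of edges at $v$. The genotype $g_v$ is ambiguous on $F_v=\{v\}\cup\delta(v)$ and zero elsewhere. For each $e\in\delta(v)$, add the unambiguous genotype $F_v\setminus\{e\}$. These genotypes force $2|E|$ distinct haplotypes.

A resolution of $g_v$ has the form $\{T,F_v\setminus T\}$ with $T\subseteq\delta(v)$. If $T=\{e\}$, its only unforced haplotype is $\{e\}$. So an edge cover of size $c$ gives a solution with at most $c$ unforced haplotypes.

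If $|T|\ne1$, then $F_v\setminus T$ is unforced and lies in no other cube, and we charge an arbitrary edge at $v$ to it. So a solution with $c$ unforced haplotypes gives an edge cover of size at most $c$. By Gallai's identity, a smallest edge cover has $|V|-\nu$ edges. ∎

### 7.2 Exceptional sites

**Proposition 7.2.** *If at most $t$ sites have more than two ambiguous entries, then PH is solvable in time $2^{O(2^t)}(n+m)^{O(1)}$.*

*Proof.* Project all words onto the other sites, and keep genotypes with equal projections as separate members. Section 4 and Lemma 5.1 do not use that the members are different words. So they apply to the projected family.

List every resolution of $g$ that contains a haplotype whose projection is pinned for $g$. Add one arbitrary resolution. For every pair that is compatible in the original instance, fix a common haplotype and add the two resolutions through it. The lists have length $O(2^tn^2)$.

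As in Lemma 6.2, every genotype in a cluster of size at least three uses a haplotype with a pinned projection. Clusters of size one or two can be replaced by the added resolutions at no cost. So the lists contain an optimal solution.

Genotypes with a common haplotype have compatible projections, so (1) holds for the pieces of the projected family. At a hub $X(o)$, at most $2^t$ haplotypes project to $o$. Try every subset $O$ of them, charge $|O|$, and forbid the others. Any haplotype with a different projection lies in at most two cubes of the hub. So (2) holds with $O$ in place of $\{o\}$. Call a resolution active when its projection meets the port. Then Lemmas 4.5(b) and 5.3 apply as before. ∎

## 8 Conclusion

Both haplotyping problems are polynomial with two ambiguous entries per site. The obstacle to dynamic programming was a large clique with many attachments. Inside such a clique, a genotype with three nonempty ports has no antipodal pair that meets two of them, and this leaves a matching problem.

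We leave three questions.

(i) *Running time.* We have not optimized the exponents. Can PH$(*,2)$ be solved about as fast as weighted matching?

(ii) *Exceptional sites.* Can the dependence on $t$ in Proposition 7.2 be made singly exponential? Does the proposition extend to MPPH?

(iii) *Three entries per site.* What is the best approximation ratio for PH$(*,3)$?

## Appendix A: Proofs for Section 5

**Proof of Lemma 5.1.** We treat pieces with at most one neighbour, then pieces with a separating vertex, and then hubs. In every case $N(K)\subseteq X$, so the components of $G[K\setminus X]$ have all their neighbours in $X$.

*At most one neighbour.* Let $X=N(K)\cup\{k\}$ for some $k\in K$, chosen adjacent to the neighbour if there is one. Then $X$ is a clique of size at most two, and (a) follows.

Now let $N(K)=\{g,g'\}$, and let $R$ be a path from $g$ to $g'$ that avoids $K$. Let $G'$ be $G[K\cup\{g,g'\}]$ with the edge $gg'$ removed, if it is present.

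*A separating vertex.* Suppose some $k\in K$ separates $g$ from $g'$ in $G'$. Put $X=\{g,g',k\}$. A component $K'$ of $G[K\setminus\{k\}]$ is adjacent to $k$ and to at most one of $g,g'$.

Suppose $N(K')=\{k,g\}$; the other case is symmetric. Take a path from $k$ to $g'$ inside $K\cup\{g'\}$. It avoids $K'$, because within this set it could leave $K'$ only through $k$. Together with $R$, it joins $k$ to $g$ outside $K'$. So $K'$ is a piece.

*A hub.* Otherwise, Menger's theorem gives two internally disjoint paths from $g$ to $g'$ in $G'$. Both have nonempty interiors in $K$. Take a shortest path in $G[K]$ between these interiors, with ends $k_1$ and $k_2$. Together with $R$, the paths form a subdivision of $K_4$ with branch vertices $g,g',k_1,k_2$.

Any two branch vertices are joined by three internally disjoint paths, so they are compatible by Lemma 4.3(a). At each site their unambiguous entries therefore agree, and they have a common haplotype $o$. Put $X=X(o)$. Every member of $X$ equals $k_1$ or is adjacent to it, so $X\subseteq K\cup N(K)$. The components of $G[K\setminus X]$ are components of $G-X$. By Lemma 4.3(b) each has at most two neighbours, and these are adjacent because $X$ is a clique.

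All steps need only connectivity and disjoint-path computations. ∎

**Proof of Lemma 5.3.** We eliminate vertices, pass to selections of edges, and build the matching instance.

*Elimination.* A vertex $v$ that is not exclusive has exactly two edges, say $e'=v'v$ and $e''=vv''$. Put
$$\psi(x',x'')=\min_{x\in D_v}\big[\psi_{e'}(x',x)+u_v(x)+\psi_{e''}(x,x'')\big],$$
and delete $v$. If $v'=v''$, add $\psi(x',x')$ to $u_{v'}(x')$. Otherwise add an edge $v'v''$ with cost $\psi$ and active sets $A_{v',e'}$ and $A_{v'',e''}$. This preserves the optimum and the conditions of Definition 5.2. Degrees do not grow, and exclusive vertices stay exclusive. So we may assume that all vertices are exclusive.

*Selections.* In a *selection*, every vertex chooses at most one incident edge. An assignment induces a selection: each vertex chooses the edge on which its value is active, if there is one.

Let $c_v$ be the least cost $u_v(x)$ of a value that lies in no active set. For $e=vv'$ and $s,s'\in\{0,1\}$, define $c_e(s,s')$ as follows. Let $x$ range over $A_{v,e}$ if $s=1$ and over its complement if $s=0$, and treat $x'$ and $s'$ in the same way. Minimize $\psi_e(x,x')$, plus $u_v(x)$ if $s=1$, plus $u_{v'}(x')$ if $s'=1$. A minimum over an empty set is $+\infty$.

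Fix a selection. If $v$ chooses $e$, its value is inactive on all other edges, so it affects only $u_v$ and $\psi_e$. If $v$ chooses nothing, its value affects only $u_v$. So the least cost of an assignment with this selection is
$$\sum_{e=vv'}c_e(s_{v,e},s_{v',e})+\sum_{v\text{ chooses nothing}}c_v,$$
where $s_{v,e}$ indicates that $v$ chooses $e$. The sum is infinite if no assignment induces the selection.

Replace $+\infty$ by an integer larger than twice the sum of the absolute values of all finite entries. If some selection has finite cost, this keeps the optimal selections. Up to an additive constant, the cost is now $\sum_e\hat c_e(s_{v,e},s_{v',e})$, where
$$\hat c_e(s,s')=c_e(s,s')-c_e(0,0)-s\,c_v-s'c_{v'}.$$

*Gadgets.* For $e=vv'$, write $\beta=\hat c_e(1,0)$, $\beta'=\hat c_e(0,1)$ and $\gamma=\hat c_e(1,1)$. Replace $e$ by three weighted edges, using two new vertices $p$ and $q$.

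- If $\gamma\le\beta+\beta'$, take $vp$ with weight $\beta$, $v'q$ with weight $\beta'$, and $vv'$ with weight $\gamma$.
- If $\gamma>\beta+\beta'$, take $vq$ with weight $\beta$, $v'q$ with weight $\beta'$, and $vp$ with weight $\gamma-\beta$.

Consider the matchings inside one gadget that cover neither of $v,v'$, only $v$, only $v'$, or both. In both cases their least weights are $0$, $\beta$, $\beta'$ and $\gamma$, respectively.

Different gadgets meet only in original vertices. So a matching of the whole graph amounts to a selection together with a matching of the corresponding type in each gadget. Its minimum weight is therefore the minimum of $\sum_e\hat c_e$. Theorem 3.4 finds an optimal selection, and the stored minimizers give an optimal assignment. ∎
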